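# CONCEPT ATTRIBUTION WITHOUT PAIR LABELS: WHEN A LARGER CORPUS REVEALS LESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Attribution Analysis identifies the concept spaces of a language model from pairs of related contexts. It presumes that the analyst knows which contexts are related. We ask what survives when the pairs are shuffled into one unlabeled corpus. Suppose there are $n$ hidden pairs, the residual has size $\sigma$, the combined change spaces have codimension $c$, and the corpus density has smoothness $\beta$. We prove that the minimax error for the concept spaces is of order
$$\sigma\big(n^{-1/2}+\sigma^{c/2}+n\sigma^{c+2\beta}\big)$$
until $n$ reaches order $\sigma^{-c-2\beta}$, and of constant order afterwards. In a small corpus, losing the pair labels therefore costs only a constant factor. In a larger one, the concepts can be recovered even when almost none of the pairs can. Beyond that, more data makes the problem harder, until the concepts can no longer be estimated at all.

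## 1 Introduction

Pairs of related inputs are a standard source of weak supervision for representation learning (Locatello et al., 2020), and they are now used to interpret large language models (LLMs) (Joshi et al., 2026). Concept Attribution Analysis (ConAn; Anonymous, 2026) argues that isolated contexts leave the concepts underdetermined. It then proves that sparse changes between related contexts determine every concept space and every contribution.

There is an intermediate situation. A corpus may contain revisions, paraphrases and filled-in templates, with no record of which text goes with which. The analyst then holds only single contexts, but they were generated in pairs. *Do the pairs have to be given?*

**Challenges.** Among the roughly $n^2$ differences in the corpus, only about $n$ are informative. Related contexts need not be close, so distance does not find them. A sparsity test could, but it needs the concept spaces that we are trying to learn. With any residual, unrelated contexts eventually pass that test more often than related ones do.

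**Key insight.** Hidden pairs leave a trace in the power spectrum of the corpus, and it can be read without locating any pair. The strength of this trace relative to sampling noise does not grow with $n$. The trace left by irregularities of the corpus density does grow, and it can eventually imitate the first.

**Contributions.** We formulate the unlabeled problem in Sec. 2. In Sec. 3 we determine its minimax risk up to constants, together with the risks when the corpus density or the pairs are revealed. We also find the corpus size at which attribution for individual pairs fails. Sec. 4 gives an estimator that attains these rates. Complete proofs are in Appendix C.

## 2 Preliminaries and Problem Setup

We recall the geometry used by ConAn and then remove the pair labels.

### 2.1 Preliminaries: Concept Change Spaces

Let $f(x)\in\mathbb R^d$ represent the context $x$. An *arrangement* consists of concept spaces $U_1,\dots,U_K$ of dimension $r$, with $K\ge2$, and a family $\mathcal F$ of $s$-element change patterns $T\subset[K]$. Write
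$$V_T=\sum_{k\in T}U_k,\qquad c=d-sr .$$
A pair $(x,x')\sim\Pi$ has a pattern $S\in\mathcal F$ and a representation change
$$\Delta f=f(x)-f(x')=G+\sigma\zeta,\qquad G=\sum_{k\in S}G_k,\quad G_k\in U_k. \tag{1}$$
The $G_k$ are the concept change contributions, and $\sigma\zeta$ is the residual of the additive model.

We measure the distance between subspaces by $\|V-W\|:=\|P_V-P_W\|_{\rm op}$, where $P_V$ is the orthogonal projector. The loss of an estimate $\widetilde U$ is $\max_k\|\widetilde U_k-U_k\|$, minimized over relabelings.

### 2.2 Problem Setup: A Corpus with Hidden Pairs

Draw a Poisson number of independent pairs from $\Pi$, with mean $n$. Add unpaired contexts, whose representations form an independent Poisson process of intensity $n\mu_0$. The analyst sees only the unordered collection $X=\{f_i\}$ of all these representations.

The corpus has intensity $n\mu$, where $\mu$ is $\mu_0$ plus the laws of $f(x)$ and $f(x')$. We call $\mu$ the *corpus density*.

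**Definition 2.1 (Unlabeled risk).** For a class of models $(\Pi,\mu_0)$, the risk $\mathcal R(n,\sigma)$ is the smallest worst-case expected loss of an estimator based on $X$.

## 3 Theory: Concept Recovery from an Unlabeled Corpus

We explain the rate informally in Sec. 3.1 and state it precisely in Sec. 3.2.

### 3.1 Geometric Intuition for Recovery without Pairs

Consider the normalized spectrum $n^{-1}|\sum_i e^{\mathrm i\langle\xi,f_i\rangle}|^2$. The two members of a pair with pattern $T$ are in phase when $\xi$ is near $V_T^\perp$ and $|\xi|\lesssim1/\sigma$. Each pattern therefore produces a ridge of constant height along $V_T^\perp$.

This ridge covers about $\sigma^{-c}$ independent frequencies. Each fluctuates by a constant amount, however large $n$ is, so the precision saturates. The corpus density adds a background $n|\hat\mu(\xi)|^2$. A $\beta$-smooth density can use this term to draw a false ridge of height
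$$b:=n\sigma^{c+2\beta}.$$

**Example 3.1.** Take three concept lines in $\mathbb R^3$ that change two at a time, so $c=1$, and let $\beta=1$. Theorem 3.5 shows that the error decreases until $n\approx\sigma^{-1}$ and stays near $\sigma^{3/2}$ until $n\approx\sigma^{-5/2}$. It then grows to order $\sigma$, and it jumps to a constant at $n\approx\sigma^{-3}$.

### 3.2 Minimax Analysis

Three assumptions define the model class.

**Assumption 3.2 (Admissible arrangement).** For every $k$, the patterns containing $k$ intersect in $\{k\}$. For all $T,T'\in\mathcal F$ and $u_k\in U_k$,
$$\Big|\sum_{k\in T\cup T'}u_k\Big|^2\ge\alpha^2\sum_{k\in T\cup T'}|u_k|^2. \tag{2}$$

These are ConAn's Support Intersection and quantitative Local Directness conditions. Overcomplete arrangements are allowed.

**Assumption 3.3 (Spread-out changes).** Every pattern has probability $p_T\ge1/L$. Given $S=T$, the vector $G$ has $|G|\le L$ and a density on $V_T$ bounded by $L$. The vector $\zeta$ is rotation invariant, is independent of $(S,G)$, and has $|\zeta|\le1$.

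The density bound plays the role of Conditional Richness. Contributions may depend on each other and on the context.

**Assumption 3.4 (Smooth corpus).** We have $\int\mu_0\le\ell$, $\|\mu\|_\infty\le L$ and $\|\mu\|_{H^\beta}\le L$, where $\|\mu\|_{H^\beta}^2=\int(1+|\xi|^2)^\beta|\hat\mu(\xi)|^2d\xi$.

The constant $\ell$ limits the share of unpaired contexts and may be arbitrarily small. The estimator knows $n$, $\sigma$ and the fixed constants. It does not know $\mathcal F$ or any of the distributions.

**Theorem 3.5 (Minimax risk).** *Fix $d,r,s,K$ and $\alpha>0$ for which an admissible arrangement exists. Fix $\beta,\ell,\delta>0$ and a sufficiently large $L$. There are constants $b_0,b_1>0$ such that, for all sufficiently small $\sigma$ and all $n\ge\sigma^{-\delta}$,*
$$\mathcal R(n,\sigma)\asymp\begin{cases}\sigma\,(n^{-1/2}+\sigma^{c/2}+b)&\text{if } b\le b_0,\\[2pt] 1&\text{if } b\ge b_1.\end{cases}$$
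*If $\mu$ is revealed, the risk is of order $\sigma(n^{-1/2}+\sigma^{c/2})$ for all such $n$. If the pairs are revealed and also $n\le\sigma^{-1/\delta}$, it is of order $\sigma n^{-1/2}$.*

For $\beta>c/4$ there are four regimes.

| Number of hidden pairs | Minimax error | Effect of more data |
|---|---|---|
| up to $\sigma^{-c}$ | $\sigma/\sqrt n$ | helps as much as with labels |
| $\sigma^{-c}$ to $\sigma^{-c/2-2\beta}$ | $\sigma^{1+c/2}$ | none |
| $\sigma^{-c/2-2\beta}$ to $b_0\sigma^{-c-2\beta}$ | $n\sigma^{1+c+2\beta}$ | hurts |
| beyond $b_1\sigma^{-c-2\beta}$ | constant | recovery has failed |

*Proof sketch.* For the upper bounds, we sum a band-pass function over all differences in the corpus. Related contexts produce a peak at each $V_T$, while unrelated contexts cancel up to a bias $b$ and a fluctuation $\sigma^{c/2}$. For the lower bounds, we compare an arrangement with a rotated copy. A chaos expansion bounds the distance between the two corpus laws uniformly in $n$. An exact identity then lets us offset the rotation by a random perturbation of the corpus density. See Appendices C.3 and C.4.

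**Attribution for individual pairs.** Recovering contributions also requires finding the pairs, and this fails much earlier.

**Theorem 3.6 (Pair recovery).** *In the setting of Theorem 3.5:*

*(a) Suppose $b\le b_0$. On an event of probability $1-O(\sigma)$, the method of Sec. 4 lists every hidden pair and estimates all its contributions within $O(\sigma)$. The expected number of false pairs listed on that event is $O(n^2\sigma^c)$.*

*(b) The class contains a model in which every rule that proposes disjoint pairs finds only $O(\sigma^{-c})$ true pairs in expectation, even if it knows the model.*

*Proof sketch.* Part (a) bounds the volume of a thin neighborhood of the change spaces. Part (b) bounds the posterior probability that two given contexts are related. See Appendix C.5.

Thus attribution has its threshold at $n\asymp\sigma^{-c}$. For $\sigma^{-c}\ll n\ll\sigma^{-c-2\beta}$, the concept spaces are recoverable within $o(\sigma)$, even in models where only a vanishing fraction of the pairs can be found.

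**The exact model.** If the residual is zero, then $\sigma$ is a free tuning parameter, because $\zeta=0$ is allowed. Take $\sigma=n^{-3}$ in Theorem 3.6(a). With probability tending to one, the list consists of exactly the hidden pairs, so their labels are unnecessary.

**Discussion: Comparison with Prior Work.** ConAn's guarantees assume the population law of labeled pairs, and its stability bound is linear in the residual. Under our more specific residual model, a finite unlabeled corpus gives an error below the residual, at the optimal rate.

Saturation of information is known from the broken sample problem (Bai & Hsing, 2005; Jiao et al., 2025), where a specified joint law is tested against independence. Our bound compares two dependent laws at every sample size and yields an estimation rate. To our knowledge, the increasing regime and the collapse threshold are new.

**Discussion: Why Subsampling Does Not Help.** Risk cannot increase with sample size when surplus data can be discarded. Here, keeping each context with probability $p$ keeps only a fraction $p^2$ of the pairs. Thinning a large corpus therefore does not produce a small corpus of the same kind.

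## 4 Concept Attribution from All Differences

Fix a radial function $\psi$ on $\mathbb R^c$ with $\psi(0)=1$, whose Fourier transform is smooth, nonnegative and supported in $\{1/2\le|\xi|\le1\}$. Being radial, $\psi$ is defined on every $c$-dimensional subspace.

Let $\mathrm{Gr}$ be the set of $sr$-dimensional subspaces of $\mathbb R^d$. For $V\in\mathrm{Gr}$ and a cutoff $\chi\in C_c^\infty(\mathbb R^d)$, put $u=P_Vy$ and $v=P_{V^\perp}y/\sigma$, and define
$$h_V(y)=\chi(u)\psi(v),\qquad z_V(y)=\chi(u)\nabla\psi(v)\,u^\top .$$
We evaluate these functions on all differences through
$$\mathcal S_n(g)=\frac1{2n}\sum_{i\ne j}g(f_i-f_j).$$
The small constants $\rho$ and $\tau$ below are fixed in Lemma C.3.

**Locating the change spaces.** Take $\chi=1$ on the ball of radius $L+1$. Record a maximizer of $\mathcal S_n(h_V)$ as a *pilot*, and delete its open $\alpha/2$-neighborhood from $\mathrm{Gr}$. Repeat as long as the maximum is at least $1/(4L)$.

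**Refining each space.** For each pilot, choose a cutoff $0\le\chi\le1$ that removes the other patterns. On the ball of radius $L+1$, it must vanish within $2\rho$ of every other pilot and equal one beyond $3\rho$ from all of them. By rounding the pilots to a fixed fine net, we choose $\chi$ from a fixed finite list. Then minimize $\|\mathcal S_n(z_V)\|$ over all $V$ within $\tau\sigma$ of the pilot.

**Recovering concepts and contributions.** Output an admissible arrangement whose pattern spaces best match the refined spaces, in maximum distance under a bijection. If no bijection exists, output any admissible arrangement. List two contexts as related if their difference has norm at most $L+1$ and lies within $C\sigma$ of an output pattern space, for a large constant $C$. To obtain their contributions, project the difference onto that space and expand it in the output concept spaces.

## 5 Discussion

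A shuffled corpus can retain the information that makes paired contexts useful, but this information lies in its fluctuations. It is as valuable as the labels at first, it outlasts the pairs themselves, and it is eventually masked by uncertainty about the corpus density. Natural next questions are how to use it efficiently in high dimension, and how much coarse metadata, such as document boundaries, prevents the collapse.

# Appendix

## A Related Work

**Identifiability from Sparse Changes.** Locatello et al. (2020), Joshi et al. (2026) and ConAn all observe the pairs. Isolating atoms by intersecting support spaces also appears in Garfinkle & Hillar (2019). Our Lemma C.1 is ConAn's version of this step.

**Inference without Correspondence.** DeGroot & Goel (1980) study correlation estimation from a broken sample. Kunisky & Niles-Weed (2022) study recovery of a matching between a point cloud and its perturbation. The closest estimation result we know is that of Hoffmann & Trabs (2023). They estimate a one-dimensional displacement density from unmatched parents and offspring with a homogeneous parent process, and find rates that are not monotone in the displacement scale. Our target is a subspace arrangement, and our deterioration comes from an unknown background. The use of all pairwise differences goes back to Patterson (1934).

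**Clustering versus Heterogeneity.** Our corpus is a Gauss–Poisson process (Milne & Westcott, 1972). Bartlett (1964) observed that clustering can be confounded with a random intensity. Kemp & Kemp (1966) noted that a Poisson count with a formally Gaussian mean has the law of a count of singles and pairs. Appendix C.4 turns this formal identity into a total variation bound between valid models.

## B Limitations

The dimensions are fixed, and the constants depend on them. At LLM dimensions $\sigma^{-c}$ can be enormous, so the later regimes matter mainly for representations of low effective dimension. The estimator searches a Grassmannian, and we report no experiments.

The upper bounds use isotropy of the residual. The lower bounds use a positive, though arbitrarily small, share of unpaired contexts, and we do not prove them for a corpus made only of pairs. The collapse is located only up to a constant factor in $n$.

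## C Proofs

### C.1 Notation and Standard Facts

Constants depend only on the fixed parameters and on any moment order $p$ or decay order $N$ in use. We write $\mathbb E_T$ for expectation given $S=T$, and $\mathcal S(g)=\mathbb E\,g(\Delta f)$. Put $\varepsilon=n^{-1/2}+\sigma^{c/2}$. Randomly swapping the members of each pair preserves the corpus and the assumptions, so we take $\Pi$ symmetric.

We use four standard facts.

**(F1) Poisson integrals** (Last & Penrose, 2017, Chapters 12 and 18). Let $I_j$ be the $j$-fold Wiener–Itô integral of a Poisson process with finite intensity $\Lambda$. Different orders are orthogonal, and $\mathbb EI_j(\varphi)^2\le j!\|\varphi\|^2_{L^2(\Lambda^j)}$. For $-1\le g\le0$,
$$\mathbb E\Big[I_j(\varphi)\prod_x(1+g(x))\Big]=e^{\int g\,d\Lambda}\int\varphi\,g^{\otimes j}\,d\Lambda^j .$$
For bounded $\varphi$, the cumulant of $I_1(\varphi)$ of order $j\ge2$ is $\int\varphi^jd\Lambda$. For bounded symmetric $\varphi$, the moment $\mathbb EI_2(\varphi)^p$ is a sum of at most $C_p$ terms. Each term corresponds to a loopless multigraph with $p$ edges and minimum degree at least two. It has one factor $\varphi$ per edge and one integration against $\Lambda$ per vertex.

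**(F2) Morrey's inequality.** On a Euclidean ball of radius comparable to $\sigma$, and for $p$ above the dimension, $\sup|W|^p$ is at most $C$ times the average of $|W|^p+|\sigma\nabla W|^p$.

**(F3) Gaussian concentration** (Ledoux & Talagrand, 1991). Let $W$ be a Gaussian element of $L^2$ whose covariance has operator norm $\varsigma^2$. A 1-Lipschitz function of $W$ exceeds its median by more than $x$ with probability at most $e^{-x^2/(2\varsigma^2)}$.

**(F4) Le Cam's bound.** Take two priors, each supported on models with one fixed arrangement. If the two mixture laws differ by at most $1$ in total variation norm (whose maximum is $2$), the minimax risk is at least a quarter of the loss between the arrangements.

### C.2 Lemmas

**Lemma C.1 (From patterns to concepts).** *In an admissible arrangement, distinct pattern spaces are at distance at least $\alpha$, and so are distinct concept spaces. If the pattern spaces of two admissible arrangements match bijectively within $\eta$, the loss between the arrangements is at most $C\eta$.*

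*Proof.* We follow Anonymous (2026, Appendix C.6). For the first claim, apply (2) to a unit vector from a concept that belongs to only one of the two spaces.

Let a nonempty family of patterns have intersection $I$, and let $y$ be within $\eta$ of each of their spaces. Expand the projection of $y$ onto one of these spaces as $\sum u_k$. For $k\notin I$, this projection is within $2\eta$ of some $V_T$ with $k\notin T$, so (2) gives $|u_k|\le2\eta/\alpha$. Hence $y$ is within $C\eta$ of $V_I$.

Apply this to the patterns containing $k$ and to their partners in the second arrangement, whose intersection we call $I'$. Unit vectors of $U_k$ are within $C\eta$ of $V'_{I'}$, and conversely. If $C\eta<\alpha/2$, these spaces have equal dimension, so $I'$ is a singleton, and distinct $k$ give distinct singletons. Otherwise the claim is trivial. ∎

**Lemma C.2 (Cancellation of unrelated differences).** *Let $g_V$ be $h_V$ or an entry of $z_V$, for a fixed cutoff. Suppose $b\le1$. For every $p$ and every ball $\mathcal B\subset\mathrm{Gr}$ of radius $\sigma$,*
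$$\sup_V|\mathbb E\mathcal S_n(g_V)-\mathcal S(g_V)|\le Cb,\qquad \Big\|\sup_{V\in\mathcal B}|\mathcal S_n(g_V)-\mathbb E\mathcal S_n(g_V)|\Big\|_{L^p}\le C\varepsilon .$$
*If $\mu$ is known, a corrected statistic is unbiased and satisfies the second bound for every $b$. If the pairs are known, the same holds with $n^{-1/2}$ in place of $\varepsilon$.*

*Proof. Step 1: properties of the kernels.* Use a fixed finite atlas of $\mathrm{Gr}$. Let $g$ be $g_V$, or $\sigma$ times one of its first derivatives in $V$. Then $|g(y)|\le C\,\mathbf 1_{\{|u|\le C\}}(1+|v|)^{-N}$. Also, $\hat g_V$ vanishes on $|\xi|<1/(2\sigma)$ for every $V$, so its derivatives in $V$ vanish there too. Thus
$$\|g\|_\infty\le C,\qquad\|g\|_1\le C\sigma^c,\qquad \hat g=0\ \text{ on }\ |\xi|<1/(2\sigma).$$
We may replace $g$ by its even part. For $q=g*\mu$, Assumption 3.4 and Plancherel's theorem give
$$\|q\|_\infty\le C\sigma^c,\qquad\|q\|_2\le C\sigma^{c+\beta},\qquad\Big|\int q\mu\Big|\le C\sigma^{c+2\beta}.$$

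*Step 2: decomposition.* View the singles and pairs as a Poisson process of clusters $\omega$, with intensity $n\Gamma$. Put
$$\bar g(\omega,\omega')=\sum_{x\in\omega,\,y\in\omega'}g(x-y),\qquad \bar q(\omega)=\sum_{x\in\omega}q(x).$$
Let $g^\circ(\omega)=g(x-y)$ for a pair $\{x,y\}$, and $g^\circ=0$ for a single. Separating the sums within and between clusters gives
$$\mathcal S_n(g)=\mathcal S(g)+\frac{I_1(g^\circ)}n+\Big[\frac n2\int q\mu+I_1(\bar q)\Big]+\frac{I_2(\bar g)}{2n}. \tag{3}$$
This proves the bias bound.

*Step 3: moments.* For $j\ge2$, the $j$th cumulant of $I_1(g^\circ)/n$ is $O(n^{1-j})$. That of $I_1(\bar q)$ is
$$O\big(n\sigma^{2c+2\beta}\sigma^{c(j-2)}\big)=O\big(b\,\sigma^{c(j-1)}\big).$$
Their $L^p$ norms are therefore $O(n^{-1/2})$ and $O(\sigma^{c/2})$.

For the last term of (3), take $p$ even. Consider a connected component of a multigraph in (F1), with $m$ vertices and $e\ge m\ge2$ edges. Keep a spanning tree and bound the other edge factors by $C$. Since $\sup_\omega\int|\bar g(\omega,\omega')|\Gamma(d\omega')\le C\sigma^c$, the component contributes, after normalization, at most
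$$Cn^{m-e}\sigma^{c(m-1)}\le C\varepsilon^{2e-2}\le C\varepsilon^e .$$
So this term has $L^p$ norm $O(\varepsilon)$. These bounds cover $g_V$ and its scaled derivatives, and (F2) gives the bound on the supremum.

*Step 4: side information.* The bracket in (3) equals $\sum_iq(f_i)-\frac n2\int q\mu$, so it can be subtracted when $\mu$ is known. No other term used $b\le1$. If the pairs are known, summing only over them leaves the first two terms of (3). ∎

**Lemma C.3 (Population scores).** *Write $t_T=\|V-V_T\|/\sigma$.*

*(a) For the cutoff of the first stage, $\mathcal S(h_V)=\sum_Tp_TM_T(V)$, where*
$$M_T(V_T)\ge\tfrac12,\qquad|M_T(V)|\le C/t_T,\qquad M_T(V_T)-M_T(V)\ge C^{-1}\min(1,t_T^2).$$

*(b) There are constants $\rho>0$ and $0<\tau\le1/2$ with the following property. Let $\chi$ be a cutoff from the finite list. Suppose that, on the ball of radius $L+1$, it vanishes within $\rho$ of every $V_{T'}$ with $T'\ne T$ and equals one beyond $4\rho$ from all of them. Then, for $t_T\le2\tau$ and every $N$,*
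$$C^{-1}t_T-C\sigma^N\le\|\mathcal S(z_V)\|\le Ct_T+C\sigma^N .$$

*Proof.* Let $\Psi(v)=\mathbb E\,\psi(v+P_{V^\perp}\zeta)$ on $V^\perp$. It is radial, and its profile does not depend on $V$. It decays rapidly, uniformly over the law of $\zeta$. On the support of $\hat\psi$ we have $\mathbb E\cos\langle\xi,\zeta\rangle\ge\cos1>1/2$, so $\hat\psi/2\le\hat\Psi\le\hat\psi$. Consequently,
$$\Psi(0)\ge\tfrac12,\qquad \Psi(0)-\Psi(v)\ge C^{-1}\min(1,|v|^2),\qquad\nabla^2\Psi(0)=-\gamma I,\quad\gamma\asymp1 .$$

For every unit vector $e\in V_T$, the conditional density of $\langle e,G\rangle$ is at most $C$. Choosing $e$ as a top right singular vector of $P_{V^\perp}|_{V_T}$ gives
$$|P_{V^\perp}G|\ge\|V-V_T\|\,|\langle e,G\rangle|. \tag{4}$$
Part (a) follows with $M_T(V)=\mathbb E_T\Psi(P_{V^\perp}G/\sigma)$.

For (b), first consider a change $y$ with pattern $T'\ne T$. It lies within $\sigma$ of $V_{T'}$, so $\chi(P_Vy)\ne0$ forces $|P_{V^\perp}y|\ge\rho-\sigma$. Such changes contribute $O(\sigma^N)$.

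For pattern $T$, we have $v=P_{V^\perp}\zeta+P_{V^\perp}G/\sigma$, and the second summand has norm at most $Lt_T$. Expand $\nabla\psi$ about $P_{V^\perp}\zeta$. The zeroth-order term has mean zero, because reflecting $\zeta$ across $V$ fixes $u$ and reverses $\nabla\psi(P_{V^\perp}\zeta)$. Since $u=G+O(\sigma)$,
$$\mathbb E_Tz_V(\Delta f)=-\frac\gamma\sigma P_{V^\perp}\,\mathbb E_T[\chi(G)GG^\top]+O(t_T^2+\sigma t_T).$$

By (4) and Lemma C.1, $\chi(G)\ne1$ has conditional probability at most $C\rho$. Fix $\rho$ so that this is at most $1/2$. The bound on the density of $\langle e,G\rangle$ then gives $\mathbb E_T[\chi(G)GG^\top]\succeq C^{-1}P_{V_T}$. The main term therefore has norm comparable to $t_T$, and it dominates the remainder when $\tau$ and $\sigma$ are small. ∎

### C.3 Proof of the Upper Bounds in Theorem 3.5

*Step 1: uniform control.* Let $\eta$ be a small constant. Choose $b_0\le1$ so that the bias in Lemma C.2 is at most $\eta/2$. Let $\mathcal E$ be the event $\sup_V|\mathcal S_n(h_V)-\mathcal S(h_V)|\le\eta$.

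Cover $\mathrm{Gr}$ by $O(\sigma^{-src})$ balls of radius $\sigma$. Since $\varepsilon\le2\sigma^{\min(\delta,c)/2}$, Markov's inequality with large $p$ gives
$$\Pr(\mathcal E^c)\le C\sigma^{-src}\varepsilon^p\le C\sigma\varepsilon .$$

*Step 2: pilots.* Work on $\mathcal E$. Suppose inductively that the pilots found so far lie within $\tau\sigma$ of distinct pattern spaces. Any pattern space not yet found is undeleted, by Lemma C.1. Its score is at least $1/(2L)-C\sigma-\eta\ge1/(4L)$, so the search continues.

By Lemma C.3(a), any $V$ with score at least $1/(4L)$ is within $C\sigma$ of some $V_T$. If $V$ is undeleted, this $T$ has not yet been found. A maximizer scores at least as high as $V_T$, and the other patterns contribute $O(\sigma)$ at both points. Hence
$$\min(1,t_T^2)\le C(\eta+\sigma),$$
which gives $t_T\le\tau$ for small $\eta$ and $\sigma$. The search thus returns exactly one pilot within $\tau\sigma$ of each $V_T$.

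*Step 3: refinement.* The chosen cutoff satisfies the hypothesis of Lemma C.3(b), and $V_T$ is feasible in the minimization. The minimizer $\widetilde V_T$ therefore obeys
$$\|\widetilde V_T-V_T\|\le C\sigma\Big(\sigma^N+\max_\chi\sup_{\|V-V_T\|\le\sigma}\|\mathcal S_n(z_V)-\mathcal S(z_V)\|\Big),$$
where $\chi$ ranges over the finite list. For $N\ge c/2$, Lemma C.2 bounds the expectation of the right side by $C\sigma(\varepsilon+b)$.

The true arrangement is a candidate in the last stage. The output's pattern spaces are thus within $2\max_T\|\widetilde V_T-V_T\|$ of the true ones, and Lemma C.1 transfers the bound to the concept spaces. Off $\mathcal E$, the loss is at most one.

If $\mu$ or the pairs are revealed, use the corresponding statistic from Lemma C.2. In the latter case, take $N\ge1/(2\delta)$. ∎

### C.4 Proof of the Lower Bounds in Theorem 3.5

*Step 1: a rotating family of models.* Fix an admissible arrangement, and let $S$ be uniform on $\mathcal F$. Given $S=T$, let $G$ have a smooth even density supported in the unit ball of $V_T$. Let $\zeta$ have a radial density $\phi$ supported in the unit ball, with $\sqrt\phi$ smooth. Let $\nu$ be the density of $G+\sigma\zeta$.

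Let $R_\theta$ rotate by the angle $\theta$ in a plane spanned by a vector of $U_1$ and a vector of $U_1^\perp$. For $0\le\theta\le\alpha/2$, the rotated arrangement is at loss at least $\sin\theta$ from the original.

Choose a smooth radial $0\le a\le1$ that equals one on the ball of radius 2 and is supported in the ball $B$ of radius 3. Define
$$w=\frac{\nu}{a*a},\qquad w_\theta=w\circ R_\theta^{-1},\qquad\pi_\theta(x,y)=a(x)a(y)\,w_\theta(x-y),$$
with $w=0$ off the support of $\nu$. Then $\pi_\theta$ is a symmetric probability density, under which $x-y$ has density $\nu\circ R_\theta^{-1}$. Drawing the change first and the location afterwards realizes (1) and Assumption 3.3 for the rotated arrangement.

Since $\|w\|_1\le C$, the marginal $\bar\pi_\theta=a\,(a*w_\theta)=\bar\pi_0\circ R_\theta^{-1}$ has derivatives of every order bounded uniformly in $\sigma$. In particular, $\|\bar\pi_\theta-\bar\pi_0\|_\infty\le C\theta$.

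Choose a nonnegative $a_1\in C_c^\infty$ equal to one on $B$, and a constant $0<\lambda\le1$ with $5\lambda\int a_1\le\ell$. For every $\theta$, use the same corpus density
$$\mu=2\bar\pi_0+3\lambda a_1 .$$
For $\theta$ at most a constant $\theta_0$, the unpaired density $\mu-2\bar\pi_\theta$ lies in $[2\lambda,4\lambda]$ on $B$. For large $L$, these models belong to the class. They remain in it after adding to the unpaired density any function supported in $B$ with supremum norm at most $\lambda/2$ and $H^\beta$ norm at most one.

*Step 2: Fourier estimates.* The part of $w$ coming from pattern $T$ has the form $\sigma^{-c}H_T(P_{V_T}y,P_{V_T^\perp}y/\sigma)$. The support of $H_T$ and each of its derivatives are bounded uniformly in $\sigma$. Hence
$$|\hat w(\xi)|+|\nabla\hat w(\xi)|\le C\sum_T\big(1+|P_{V_T}\xi|+\sigma|\xi|\big)^{-N}.$$
Also, $|\partial_\theta\hat w_\theta(\xi)|\le|\xi|\,|\nabla\hat w(R_\theta^{-1}\xi)|$. Put $t=\min(1,\theta/\sigma)$ and $D=\pi_\theta-\pi_0$. Integrate in $\theta$ if $\theta\le\sigma$, and use the triangle inequality otherwise. For every fixed $m\ge0$, this gives
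$$\|D\|_2\le Ct\sigma^{-c/2},\qquad\int(1+|\xi|^2)^m|\hat w_\theta-\hat w_0|\,d\xi\le Ct\sigma^{-c-2m}. \tag{5}$$

*Step 3: the term $\sigma n^{-1/2}$.* The law of the location given the change does not depend on $\theta$. Coupling $G$ with $R_\theta G$ and using convexity of squared Hellinger distance gives
$$\|\sqrt{\pi_\theta}-\sqrt{\pi_0}\|_2^2\le\|\nabla\sqrt\phi\|_2^2\,\theta^2/\sigma^2 .$$
The corresponding quantity for the unpaired densities is $O(\theta^2)$. The Hellinger distance between Poisson processes is at most that between their intensities. Even with the pairs and $\mu$ revealed, the two laws therefore differ by at most $C\sqrt n\,\theta/\sigma$ in norm. Apply (F4) with $\theta$ a small multiple of $\sigma/\sqrt n$.

*Step 4: signed corpus laws.* Finite signed measures on finite point configurations form a Banach algebra under superposition, which we denote by $\star$. Let $\Lambda$ be integrable, and let $\kappa$ be a symmetric integrable kernel with marginal $\bar\kappa$. Let $\mathsf J$ have density $\Lambda-2\bar\kappa$ on singles and density $\kappa$ on ordered pairs, whose order is then forgotten. Writing $\mathsf J(1)$ for its total signed mass, define
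$$\mathsf Q[\Lambda,\kappa]=e^{-\mathsf J(1)}\sum_{j\ge0}\frac{\mathsf J^{\star j}}{j!}.$$
For $-1\le g\le0$,
$$\int\prod_{x\in X}(1+g(x))\,d\mathsf Q[\Lambda,\kappa]=\exp\Big(\int g\Lambda+\iint g(x)\kappa(x,y)g(y)\Big). \tag{6}$$
These values determine a finite signed measure, by uniqueness of Laplace functionals. If $\kappa\ge0$, the series also gives
$$\|\mathsf Q[\Lambda,\kappa]\|\le\exp\Big(2\int(\Lambda-2\bar\kappa)_-\Big). \tag{7}$$
The corpus of model $\theta$ has law $\mathsf Q[n\mu,n\pi_\theta]$.

*Step 5: the term $\sigma^{1+c/2}$.* Put $\Lambda_*=n\lambda\mathbf 1_B$. By (6),
$$\mathsf Q[n\mu,n\pi_\theta]-\mathsf Q[n\mu,n\pi_0]=\mathsf Q[n\mu-\Lambda_*,n\pi_0]\star\big(\mathsf Q[\Lambda_*,nD]-\mathsf Q[\Lambda_*,0]\big).$$
The first factor on the right is a probability measure. Under the Poisson law $\mathsf Q[\Lambda_*,0]$, define
$$Z=\sum_{j\ge0}\frac{I_{2j}(F^{\otimes j})}{j!},\qquad F=\frac{D}{n\lambda^2}.$$
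The norm of $F$ in $L^2(\Lambda_*^2)$ is $\|D\|_2/\lambda$, which does not depend on $n$. If this norm is at most $1/3$, then (F1) gives
$$\mathbb E(Z-1)^2\le\sum_{j\ge1}\binom{2j}{j}\Big(\frac{\|D\|_2}\lambda\Big)^{2j}\le\sum_{j\ge1}(4/9)^j<1 .$$
By (F1) and (6), $Z$ is the density of $\mathsf Q[\Lambda_*,nD]$ with respect to $\mathsf Q[\Lambda_*,0]$. So the two corpus laws differ by less than one in norm.

By (5), we may take $\theta$ to be a small multiple of $\sigma^{1+c/2}$, and (F4) applies. Both models have the same $\mu$, so this bound also holds when $\mu$ is revealed.

*Step 6: exchanging pairs for density fluctuations.* The function $\hat w_\theta-\hat w_0$ is real and even. Let $w_\pm$ be the inverse transforms of its positive and negative parts. The kernels
$$A_\pm(x,y)=a(x)a(y)\,w_\pm(x-y)$$
are positive semidefinite, have operator norm at most $C$, and satisfy $D=A_+-A_-$.

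Let $W^\pm$ be centered Gaussian fields with covariance $2nA_\pm/J$. Here $J$ is a constant integer, large enough that both covariances have operator norm at most $n\lambda/8$. Each field is $a$ times a smooth stationary field. Averaging (6) gives the exact identity
$$\mathbb E\,\mathsf Q[\Lambda+W^+,\,n\pi]=\mathbb E\,\mathsf Q[\Lambda+W^-,\,n(\pi+D/J)] \tag{8}$$
whenever $\pi$ and $\pi+D/J$ are symmetric pair densities. The expectations exist by (7) and (F3). They are not yet mixtures of valid models, because a Gaussian perturbation can make the intensity negative or too rough.

*Step 7: truncation.* Call a field *good* if $\|W\|_\infty\le n\lambda/(2J)$ and $\|W\|_{H^\beta}\le n/J$. The function $\mathbb E|\hat W^\pm|^2$ is a constant multiple of $n\,|\hat a|^2*\hat w_\pm$. So (5) gives
$$\mathbb E\|W^\pm\|^2_{H^\beta}\le Cnt\sigma^{-c-2\beta}=Cn^2t/b .$$

By (5) with $m=0$ and $m=1$, the pointwise variances of $W^\pm$ and $\sigma\nabla W^\pm$ are at most $Cn^2\sigma^{2\beta}t/b$. Apply (F2) on $O(\sigma^{-d})$ balls covering $B$, with $p>\max(2,d,d/\beta)$. This yields
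$$\mathbb E\|W^\pm\|_\infty^p\le C\sigma^{p\beta-d}(n^2t/b)^{p/2}\le C(n^2t/b)^{p/2}.$$
Each field therefore fails to be good with probability at most $p_0:=Ct/b$. Assume $p_0\le1/2$.

Consider either side of (8), and suppose that before $W$ is added, the unpaired intensity is nonnegative everywhere and at least $n\lambda$ on $B$. Set $Y=\|(|W|-n\lambda/2)_+\|_2$. The inequality $2(x-1)_+\le(x-\frac12)_+^2$ and (7) give
$$\|\mathsf Q\|\le e^{Y^2/(n\lambda)}.$$
The function $Y$ is 1-Lipschitz on $L^2$ and vanishes on good fields, so zero is a median. By (F3), $\Pr(Y>x)\le e^{-4x^2/(n\lambda)}$, and hence $\mathbb E\|\mathsf Q\|^2\le2$. For good fields, $\mathsf Q$ is a probability measure. By the Cauchy–Schwarz inequality,
$$\big\|\mathbb E\,\mathsf Q-\mathbb E[\mathsf Q\mid\text{good}]\big\|\le\sqrt{2p_0}+p_0\le3\sqrt{p_0}. \tag{9}$$

*Step 8: the term $\sigma b$ and the collapse.* Let $\overline W_i^\pm$, for $1\le i\le J$, be independent copies of $W^\pm$ conditioned to be good. For $0\le j\le J$, define
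$$\mathsf M_j=\mathbb E\,\mathsf Q\Big[n\mu+\sum_{i\le j}\overline W_i^-+\sum_{i>j}\overline W_i^+,\ \ n\Big(\pi_0+\frac jJD\Big)\Big].$$
By Step 1, $\mathsf M_0$ is a mixture of models in the class with the original arrangement. Likewise, $\mathsf M_J$ is a mixture of models in the class with the rotated arrangement.

To compare $\mathsf M_{j-1}$ with $\mathsf M_j$, condition on all fields except the $j$th. Both pair densities are convex combinations of $\pi_0$ and $\pi_\theta$, and the other fields sum to at most $n\lambda/2$ in absolute value. So the hypothesis of Step 7 holds on both sides. Equations (8) and (9) give $\|\mathsf M_j-\mathsf M_{j-1}\|\le6\sqrt{p_0}$, and therefore
$$\|\mathsf M_J-\mathsf M_0\|\le C\sqrt{t/b}.$$

Thus (F4) applies whenever $t\le b/b_1$, for a large constant $b_1\ge b_0$. If $b\le b_1$, take $\theta=\sigma b/b_1$ to obtain $\mathcal R\gtrsim\sigma b$. If $b\ge b_1$, take $\theta=\theta_0$ to obtain $\mathcal R\gtrsim1$. Together with Steps 3 and 5, this proves all the lower bounds. ∎

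### C.5 Proof of Theorem 3.6

*Part (a).* On the event $\mathcal E$ of Appendix C.3, every refined space is within $2\tau\sigma$ of its target. The output concept and pattern spaces are then within $O(\sigma)$ of the true ones. By (2), matched patterns contain matched concepts. Every hidden pair passes the listing test.

Suppose a pair with pattern $T$ is expanded in the output space matched to $T'$. By (2), the estimated contributions $\widetilde G_k$ are bounded. Hence $|\widetilde G_k-P_{U_k}\widetilde G_k|=O(\sigma)$, and
$$\Big|\sum_{k\in T\cup T'}(G_k-P_{U_k}\widetilde G_k)\Big|=O(\sigma),$$
where inactive contributions are zero. Applying (2) again gives $|G_k-\widetilde G_k|=O(\sigma)$ for every $k$.

On $\mathcal E$, every listed difference is bounded and lies within $O(\sigma)$ of a true pattern space. This deterministic region has volume $O(\sigma^c)$. Two contexts from different clusters occur with intensity $n^2\mu(x)\mu(y)$. Since $\|\mu\|_\infty\le L$ and $\int\mu\le2+\ell$, the expected number of false pairs is $O(n^2\sigma^c)$.

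*Part (b).* Use the model $\theta=0$ of Appendix C.4. There, $\pi_0\le C\sigma^{-c}$, $\pi_0$ is supported in $B\times B$, and $\mu_0=3\lambda$ on $B$. Given the corpus, a matching has posterior weight proportional to
$$\prod_{\{x,y\}\text{ matched}}2n\pi_0(x,y)\prod_{x\text{ unmatched}}n\mu_0(x).$$
Deleting the edge $\{x,y\}$ is an injective map on the matchings that contain it. The posterior probability of that edge is therefore at most
$$\frac{2n\pi_0(x,y)}{(3\lambda n)^2}\le\frac C{n\sigma^c}.$$
A rule proposes at most $|X|/2$ disjoint pairs, and $\mathbb E|X|=O(n)$. Its expected number of correct pairs is thus $O(\sigma^{-c})$. ∎
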